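# Certifying Monotonicity Can Make a GNN Three Times Deeper or Doubly Exponentially Larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound Datalog rules can be extracted from a graph neural network (GNN) whose output channel is *stable* or *increasing*, two conditions on the signs of the weights introduced by Morris et al. (2024). In this paper, we study what these conditions cost when the target is itself a Datalog program that a small unrestricted GNN computes exactly. We show that $3d+2$ layers always suffice for targets that look $d$ edges away, and that this many can be necessary when an unrestricted GNN needs only $d+2$. Furthermore, we construct monotonic ReLU GNNs with $O(n)$ bounded integer parameters for which a stable or increasing output requires more than $2^{2^n}$ channels, whatever the depth, weights and activation functions. We also determine exactly how accuracy on our hard examples falls towards one half as channels are removed. A triply exponential number of channels always suffices.

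## 1 Introduction

GNNs such as R-GCN (Schlichtkrull et al. 2018) are widely applied to knowledge graphs. One way of explaining their predictions is to exhibit Datalog rules that are *sound*: on no dataset do they derive a fact that the network fails to predict. Soundness can be checked when the network is known to be monotonic, which can be ensured by making all weights non-negative (Tena Cucala et al. 2022; 2023).

Morris et al. (2024) gave a more liberal guarantee. They propagate sign information through the layers, identify channels that are *stable* or *increasing*, and check rules for those channels. We call such channels *certified*. In their experiments, forcing channels to be certified reduced accuracy on data containing non-monotonic patterns, whereas non-negative weights did little or no harm on data generated by monotonic rules. In the same direction, Wałęga and Cuenca Grau (2026a; 2026b) proved that every GNN classifier preserved under injective homomorphisms has an equivalent one with non-negative weights and truncated ReLU activations.

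This leaves open how much deeper or larger a certified network must be. The closest lower bounds known to us concern feed-forward networks. Mikulincer and Reichman (2022) showed that threshold networks with non-negative weights can interpolate monotonic data with four layers but not with two. They also derived an exponential size gap from the circuit lower bound of Tardos (1988). Applied to the labels of a vertex, such arguments give at most an additive gap in depth and a single exponential gap in size, since every monotonic Boolean function has a positive conjunctive normal form.

**Our Contribution.** We show that neighbourhood aggregation makes both gaps much wider.

- **Depth.** Every monotonic query computed with $d$ aggregating layers has a certified ReLU network with $3d+2$ layers (Theorem 2). This is optimal for every $d$, already for a query computed with $d+2$ layers of constant width (Theorem 3).
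- **Accuracy.** For every $m\ge 2$, one fixed ReLU architecture computes a monotonic query with $2m$ examples on which the best accuracy of a certified network is exactly $\frac12+\frac{w}{2m}$. Here $w\le m$ is the number of channels it aggregates along one distinguished relation (Theorem 6).
- **Size.** Certifying a monotonic ReLU network with $O(n)$ bounded integer parameters can require more than $2^{2^n}$ channels (Theorem 8). This is optimal up to one exponential (Theorem 9).

The lower bounds are unconditional and allow arbitrary real weights and monotonic activations. They therefore apply to weight clamping, and to any other training method that ends with a certified channel.

## 2 Background

**Graphs and Queries.** We identify a dataset with its canonical encoding: a finite directed graph whose vertices are labelled by sets of unary predicates $U_1,\dots,U_\delta$, with an edge set $E^c$ for each binary predicate, or *colour*, $c$. We allow isolated unlabelled vertices. This is harmless, since giving a vertex an incoming edge from a fresh constant changes none of its features below.

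A *query* accepts or rejects each vertex of each graph. It is *monotonic* if acceptance is preserved when vertices, edges or labels are added.

**Trees.** Trees are finite and rooted, and each edge has one colour and points away from the root. We write $T\le T'$ if $T'$ can be obtained from $T$, up to isomorphism, by adding labels and subtrees. The *depth-$d$ unravelling* at a vertex $v$ is the tree of coloured walks of length at most $d$ from $v$. Queries and features of trees are evaluated at the root.

**Graph Neural Networks.** A *sum-GNN* starts from the Boolean label vector $\mathbf v_0$ of each vertex $v$ and computes

$$\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_c\mathbf B^c_\ell\sum_{(v,u)\in E^c}\mathbf u_{\ell-1}\Big)\tag{1}$$

for $1\le\ell\le L$, where each $\sigma_\ell$ is non-decreasing and non-negative. A *channel* is one coordinate of one layer. An output channel computes the query that accepts when its value reaches a fixed threshold. A layer is *aggregating* if some $\mathbf B_\ell^c$ is non-zero. With $d$ aggregating layers, the output at a vertex equals the output on its depth-$d$ unravelling.

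**Channel Classes.** We recall Definition 5 of Morris et al. (2024). Input channels are *increasing*. A later channel is *stable* if its rows in all $\mathbf B^c_\ell$ vanish and its row in $\mathbf A_\ell$ is supported on stable channels. A channel that is not stable is *increasing* if

- its row in $\mathbf A_\ell$ is non-negative on increasing channels, non-positive on decreasing channels, and zero on undetermined channels; and
- its rows in all $\mathbf B_\ell^c$ are non-negative, and zero on decreasing and undetermined channels.

It is *decreasing* if its negated rows meet these conditions. All other channels are *undetermined*.

We call a channel *certified* if it is stable or increasing, and *oriented* if it is certified or decreasing. All channels of a network with non-negative weights are certified. We put $\hat h=h$ for a certified channel $h$, and $\hat h=-h$ for a decreasing one.

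**Lemma 1.** *Each oriented channel $h$ in a layer $\ell\ge1$ satisfies*

$$\hat h(v)=\tau\Big(b+\sum_{g\text{ oriented}}a_g\,\hat g(v)+\sum_c\sum_{g\text{ certified}}w_{c,g}\sum_{(v,u)\in E^c}g(u)\Big),\tag{2}$$

*where $g$ ranges over layer $\ell-1$, all $a_g,w_{c,g}\ge0$, and $\tau$ is non-decreasing. Moreover, $T\le T'$ implies $\hat h(T)\le\hat h(T')$ for every oriented $h$.*

*Proof.* By induction, a stable channel has the same value at all vertices of all graphs. It thus has the form (2), and its contributions through $\mathbf A_\ell$ can be moved into $b$. For increasing $h$, take $\tau=\sigma_\ell$. For decreasing $h$, negate its rows and bias and take $\tau(x)=-\sigma_\ell(-x)$. The last claim follows from (2) by induction, as all channels are non-negative. ∎

**Terms.** Write $[x]_+=\max(x,0)$. A *term* is built from integer constants and input channels using integer linear combinations, $[\cdot]_+$, and the operators $(\Sigma_cf)(v)=\sum_{(v,u)\in E^c}f(u)$. Terms are integer-valued. Hence the truth value $\mathbb 1[f\ge1]=[f]_+-[f-1]_+$ is a term, and so are Boolean combinations of comparisons and $\min(f,f')=f-[f-f']_+$.

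A term of nesting depth $e$ with $s$ distinct subterms is computed by a ReLU sum-GNN with $O(e)$ layers of width $O(s)$. To see this, store each subterm $f$ as the pair $[f]_+,[-f]_+$, and copy it forward for as long as it is needed.

## 3 The Depth of Certified Networks

### 3.1 Three Layers per Edge Suffice

In this section, we show that certified channels express every monotonic query that a sum-GNN can compute. The reduction to finitely many trees is due to Wałęga and Cuenca Grau (2026a). We add the count of ReLU layers.

**Theorem 2.** *If a sum-GNN with $d$ aggregating layers computes a monotonic query, then so does a certified channel of a ReLU sum-GNN with $3d+2$ layers.*

*Proof.* By Higman's lemma and induction on $d$, the trees of height at most $d$ are well-quasi-ordered by $\le$. The accepted ones therefore have finitely many minimal elements $T_1,\dots,T_m$. Let $\psi_T$ hold at $v$ if $T\le T'$ for some unravelling $T'$ at $v$. By monotonicity, the query is $\bigvee_i\psi_{T_i}$.

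A *condition of rank $0$* is a positive Boolean combination of labels. A *condition of rank $j+1$* is a positive Boolean combination of labels and of statements $\Sigma_c\psi\ge k$ with $\psi$ of rank $j$.

By Hall's theorem, $\psi_T$ holds exactly when the root labels of $T$ are present and

$$\Sigma_c\Big(\bigvee_{S\in I}\psi_S\Big)\ge|I|$$

for each colour $c$ and each non-empty set $I$ of $c$-children of the root of $T$. Hence the query is a condition of rank $d$.

We show that any finite set of rank-$j$ conditions can be computed by Boolean certified channels in layer $3j+2$. Labels are copied through all layers. If $j>0$, represent each statement $\Sigma_c\psi\ge k$ in layer $3j$ by the certified channel $[\Sigma_c\psi-k+1]_+$. Each atom is now represented in layer $3j$ by a natural number that is positive exactly when the atom holds.

Put each condition in positive conjunctive normal form. In layer $3j+1$, a clause with atoms $g_1,\dots,g_r$ gets the decreasing or stable channel $[1-\sum_ig_i]_+$, which indicates that the clause fails. In layer $3j+2$, a condition with clause channels $h_1,\dots,h_s$ gets the certified channel $[1-\sum_ih_i]_+$. ∎

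Each $\psi_T$ can be written as a rule body, with inequalities between siblings of the same colour. Thus, every monotonic query below is equivalent to one application of a finite Datalog program.

### 3.2 Three Layers per Edge Are Necessary

A network need not finish one rank before it starts the next, so separate lower bounds for each rank would not add up. We instead use an inequality between sums over sets of trees, which survives aggregation and gains three layers at each step.

**Theorem 3.** *For each $d\ge0$, there is a monotonic query $\varphi_d$ computed by a ReLU sum-GNN of constant width with $d+2$ layers, $d$ of them aggregating. No certified channel of a sum-GNN with fewer than $3d+2$ layers computes $\varphi_d$. In fact, each such channel errs on one of four fixed trees.*

*Proof.* We use four labels and four colours. Let $F$ be the finite set of vectors in $\mathbb N^4$ that are coordinatewise at most $(1,3,1,3)$ or at most $(3,1,3,1)$. Define

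$$\varphi_0=(U_1\wedge U_2)\vee(U_3\wedge U_4),\qquad \varphi_{j+1}=\mathbb 1\big[(\Sigma_1\varphi_j,\dots,\Sigma_4\varphi_j)\notin F\big].$$

These queries are monotonic because $F$ is downward closed.

*The unrestricted network.* We have

$$\varphi_0=[U_1+U_2-1]_++[U_3+U_4-1]_+-[U_1+U_2+U_3+U_4-3]_+.$$

Let $\lambda(x)=\sum_{c=1}^4(9^4+9^{c-1})x_c$. If $z\in F$ and $\lambda(x)=\lambda(z)$ for some $x\in\mathbb N^4$, then $\sum_cx_c\le8$, and comparing digits in base 9 gives $x=z$. Therefore

$$\mathbb 1[x\notin F]=1-\sum_{z\in F}\big([\lambda(x-z)+1]_+-2[\lambda(x-z)]_++[\lambda(x-z)-1]_+\big).$$

By induction, $\varphi_j$ is a linear combination of at most $3|F|+1$ channels in layer $j+1$. Layer $d+2$ outputs $\varphi_d$.

*The trees.* Let $P_0,P_0',Q_0,Q_0'$ be single vertices labelled by $\{U_1,U_2\}$, $\{U_3,U_4\}$, $\{U_1,U_3\}$ and $\{U_2,U_4\}$, respectively. Let $R_0$ be a single vertex with all four labels.

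Put $\mathcal X_j=\{P_j,P_j'\}$ and $\mathcal Y_j=\{Q_j,Q_j',R_j\}$. Write $(m_1,\dots,m_4)\,\mathcal X$ for the tree whose unlabelled root has $m_c$ copies of each tree in $\mathcal X$ as its $c$-children. Define

$$P_{j+1}=(1,1,0,0)\,\mathcal X_j,\qquad P'_{j+1}=(0,0,1,1)\,\mathcal X_j,\qquad R_{j+1}=(1,1,1,1)\,\mathcal X_j,$$

$$Q_{j+1}=(1,3,1,3)\,\mathcal Y_j,\qquad Q'_{j+1}=(3,1,3,1)\,\mathcal Y_j.$$

By induction, $\varphi_j$ accepts $P_j,P_j',R_j$ and rejects $Q_j,Q_j'$, since $\mathcal X_j$ contains two accepted trees and $\mathcal Y_j$ contains one. Also, $P_j,P_j'\le R_j$.

The theorem follows once we show that every oriented channel $h$ in a layer $\ell\le3j+1$ satisfies

$$\min\{\hat h(P_j),\hat h(P_j')\}\le\max\{\hat h(Q_j),\hat h(Q_j')\}.\tag{3}$$

*Base case.* Every affine function of the labels has the same sum on $P_0,P_0'$ as on $Q_0,Q_0'$. It therefore satisfies (3), and so does any non-decreasing function of it. This covers layers 0 and 1.

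*Inductive step.* Assume (3) for $j$. For a certified channel $g$, write $g(\mathcal X)$ for its sum over $\mathcal X$. Lemma 1 gives $g(P_j),g(P_j')\le g(R_j)$. Together with (3) and $g\ge0$, this yields

$$g(\mathcal X_j)\le2g(\mathcal Y_j)\ \text{ in every layer},\qquad g(\mathcal X_j)\le g(\mathcal Y_j)\ \text{ in layers up to }3j+1.\tag{4}$$

We now drop the index $j+1$ from the trees. Fix an oriented channel $h$ in layer $\ell\ge1$, and let $\alpha$ be the last, aggregated, summand in (2). Put

$$x_c=\sum_gw_{c,g}\,g(\mathcal X_j),\qquad y_c=\sum_gw_{c,g}\,g(\mathcal Y_j),\qquad y=\sum_cy_c.$$

Then

$$\alpha(P)=x_1+x_2,\quad\alpha(P')=x_3+x_4,\quad\alpha(Q)=y+2y_2+2y_4,\quad\alpha(Q')=y+2y_1+2y_3.$$

By (4), $\alpha(P)+\alpha(P')\le2y$, while $\alpha(Q)+\alpha(Q')=4y$. Hence

$$\min_{P,P'}\alpha\le y\le\min_{Q,Q'}\alpha,\qquad\max_{P,P'}\alpha\le2y\le\max_{Q,Q'}\alpha.\tag{5}$$

We distinguish three ranges of $\ell$.

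1. Let $\ell\le3j+2$. Then (4) gives $x_c\le y_c$, so $\max_{P,P'}\alpha\le y\le\min_{Q,Q'}\alpha$. The four roots agree in layer 0. Induction on $\ell$ using (2) therefore gives $\max_{P,P'}\hat h\le\min_{Q,Q'}\hat h$.
2. Let $\ell=3j+3$. By (5), we can pair $P,P'$ with $Q,Q'$ so that $\alpha$ does not decrease within either pair. By the first case, the other summands of (2) do not decrease under any such pairing. Hence $\hat h(P)+\hat h(P')\le\hat h(Q)+\hat h(Q')$.
3. Let $\ell=3j+4$. By the second case and (5), the sum of the arguments of $\tau$ on $P,P'$ is at most their sum on $Q,Q'$. So the smaller of the former is at most the larger of the latter.

In each case, (3) holds for $j+1$. ∎

## 4 The Size of Certified Networks

In this section, we allow certified networks to have any depth and count their channels.

### 4.1 A Query with One Unmarked Child

Suppose that a vertex and each of its children hold a vector, and the vertex must decide whether some child's vector tops its own up to a given level. Summation mixes the children's vectors. However, if all children but one carry distinguishing tags, they can use separate channels, and the remaining child can use a channel reserved for the *absence* of a tag. A certified network cannot test for absence. The following definition uses this idea while keeping the query monotonic on all graphs.

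Fix $k\ge2$ and $N\ge1$. We use a colour $\mathsf{ch}$, whose successors we call *children*, and $2k$ further colours. The numbers of successors of $v$ in the further colours form two vectors $a(v),t(v)\in\mathbb N^k$, its *load* and its *tags*. Let $\mathbf N=(N,\dots,N)$.

**Definition 4.** The query $q_{k,N}$ is $\mathit{Crowded}\vee(\mathit{Tagged}\wedge\mathit{Match})$, where, at a vertex $x$:

- $\mathit{Crowded}$ holds if $x$ has at least $k+2$ children, or if, for some $i$, it has two children $y$ with $a(y)\ne0$ and $t_i(y)\ge1$;
- $\mathit{Tagged}$ holds if at least $k$ children $y$ have $t_i(y)\ge2N$ for some $i$; and
- $\mathit{Match}$ holds if $a(x)+a(y)\ge\mathbf N$ for some child $y$.

All three conditions are monotonic, and hence so is $q_{k,N}$.

**Lemma 5.** *The query $q_{k,N}$ is a term of constant depth with $O(k^2)$ subterms. The number $N$ occurs in it only as a constant, evaluated at $x$ or at a child of $x$.*

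*Proof.* Define $\gamma_i=t_i$ for $1\le i\le k$, and $\gamma_0=\big[N-\sum_{i=1}^k[t_i-N]_+\big]_+$. For $0\le i\le k$, let

$$s_i=\Sigma_{\mathsf{ch}}\min(a,\gamma_i),$$

where the minimum is taken in each coordinate. Let $\mathit{Match}'$ state that $a(x)+s_i(x)\ge\mathbf N$ for some $i$. The expression $\mathit{Crowded}\vee(\mathit{Tagged}\wedge\mathit{Match}')$ is a term of the required form. It remains to show that $\mathit{Match}$ and $\mathit{Match}'$ agree when $\mathit{Crowded}$ fails and $\mathit{Tagged}$ holds.

In that case, at most one child contributes a non-zero vector to each $s_i$. For $i\ge1$, this is because $\mathit{Crowded}$ fails. For $i=0$, there are at most $k+1$ children, and at least $k$ of them have $\gamma_0=0$. So each $s_i(x)$ is at most the load of some child, and $\mathit{Match}'$ implies $\mathit{Match}$.

Conversely, every child $y$ has $\gamma_i(y)\ge N$ for some $i$: either some tag exceeds $N$, or $\gamma_0(y)=N$. For this $i$, we have $s_i(x)\ge\min(a(y),N)$. So $\mathit{Match}$ implies $\mathit{Match}'$. ∎

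### 4.2 The Trade-off with Accuracy

Let $\mathcal A\subseteq\{0,\dots,N\}^k$ be an antichain with $m\ge2$ elements. In particular, $0\notin\mathcal A$. For $z\in\mathcal A$ with $z_i\ge1$, let $z^{(i)}$ have $z_i-1$ in coordinate $i$ and $N$ elsewhere. If $z_i=0$, let $z^{(i)}=0$. In both cases, $z\not\le z^{(i)}$.

Write $\langle a,I\rangle$ for the tree of height at most one whose root has no $\mathsf{ch}$-edges, load $a$, and tags $t_i=2N$ for $i\in I$ and $t_i=0$ otherwise. For each $z\in\mathcal A$, we define two trees. Both roots have no tags and have load $\mathbf N-z$, realised by leaves. Their children are as follows:

$$P_z:\quad\langle z,\emptyset\rangle,\ \langle0,\{1\}\rangle,\ \dots,\ \langle0,\{k\}\rangle;$$

$$Q_z:\quad\langle0,\{1,\dots,k\}\rangle,\ \langle z^{(1)},\{1\}\rangle,\ \dots,\ \langle z^{(k)},\{k\}\rangle.$$

The query accepts $P_z$, where $\mathit{Tagged}$ and $\mathit{Match}$ hold. It rejects $Q_z$, where $\mathit{Crowded}$ and $\mathit{Match}$ fail.

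A *message channel* is a certified channel $g$, in any layer, such that $w_{\mathsf{ch},g}>0$ in (2) for some oriented channel. We will show that each message channel can serve only one pair of examples. Charging each coordinate to its maximiser is a standard step in order dimension (Dushnik and Miller 1941), and Sarangi et al. (2025) use it for embeddings of multiset containment.

**Theorem 6.** *A certified output channel of a sum-GNN with $w$ message channels classifies at most $m+w$ of the $2m$ trees $P_z,Q_z$ correctly. For each $1\le w\le m$, this bound is attained by a ReLU sum-GNN with $O(kw)$ channels in total.*

*Proof.* Suppose that $P_z$ is accepted and $Q_z$ is rejected. The two roots differ only in their children. Hence some message channel $g$ has a strictly larger sum over the children of $P_z$ than over those of $Q_z$. Otherwise, induction on layers using (2) would give $\hat h(P_z)\le\hat h(Q_z)$ for all oriented $h$, including the output.

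For any $i$, consider the bijection between the two sets of children given by

$$\langle z,\emptyset\rangle\mapsto\langle z^{(i)},\{i\}\rangle,\qquad\langle0,\{i\}\rangle\mapsto\langle0,\{1,\dots,k\}\rangle,\qquad\langle0,\{j\}\rangle\mapsto\langle z^{(j)},\{j\}\rangle\quad(j\ne i).$$

All pairs but the first are related by $\le$, so by Lemma 1, $g$ does not decrease along them. It must therefore decrease along the first:

$$g\langle z,\emptyset\rangle>g\langle z^{(i)},\{i\}\rangle\quad\text{for every }i.\tag{6}$$

Now take $z'\in\mathcal A\setminus\{z\}$. Since $\mathcal A$ is an antichain, $z_i'<z_i$ for some $i$, and then $\langle z',\emptyset\rangle\le\langle z^{(i)},\{i\}\rangle$. By Lemma 1 and (6), $g\langle z',\emptyset\rangle<g\langle z,\emptyset\rangle$.

Thus $z$ is the unique maximiser of $g\langle\cdot,\emptyset\rangle$ on $\mathcal A$, and different $z$ need different message channels. At most $w$ pairs have both members classified correctly, which proves the bound.

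For attainment, choose $W\subseteq\mathcal A$ of size $w$ and use the query

$$\bigvee_{z\in W}\big(a\ge\mathbf N-z\ \wedge\ \Sigma_{\mathsf{ch}}\mathbb 1[a\ge z]\ge1\big).$$

It accepts $P_z$ for each $z\in W$. It rejects every $Q_{z'}$, because the first conjunct forces $z=z'$, and the second then fails. For Boolean certified channels $\psi,\psi_1,\dots,\psi_r$, counting, disjunction and conjunction are computed by the certified channels

$$\big[1-[j-\Sigma_c\psi]_+\big]_+,\qquad\Big[1-\big[1-\textstyle\sum_i\psi_i\big]_+\Big]_+,\qquad\big[\textstyle\sum_i\psi_i-r+1\big]_+.\tag{7}$$

This gives a network with $O(kw)$ channels, of which $w$ are message channels. ∎

Two choices of parameters are of particular interest.

- With $k=2$ and $\mathcal A=\{(i,N-i):0\le i\le N\}$, the network of Lemma 5 has a *fixed* architecture and fixed weight matrices, and only its biases depend on $N$. A certified equivalent needs at least $N+1$ channels. So no function of the original number of channels bounds the cost of certification.
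- With $N=1$ and $\mathcal A$ the Boolean vectors with $\lfloor k/2\rfloor$ ones, the examples have only $O(k^2)$ facts. A certified network needs $\Omega(2^k/\sqrt k)$ channels to reach 51% accuracy on them.

The lower bound uses only that aggregation acts on each channel separately and respects value-increasing bijections. It therefore also holds for the monotonic max and max-sum GNNs of Tena Cucala et al. (2022; 2023).

### 4.3 A Doubly Exponential Gap

So far, $N$ has been stored in the biases. We now let the network read it from the input, by repeated squaring. Nested summation is known to define such large numbers (Haase and Zetzsche 2019). Here we must also keep the query monotonic on malformed inputs. To achieve this, we accept inputs that have too many facts and, among the rest, reject those that have too few.

Let $N_i=2^{2^i}$, and add two colours $\mathsf{one}$ and $\mathsf{many}$. Let $\mathit{Full}_0$ be true and $\mathit{Over}_0$ be false. At a vertex $x$, the condition $\mathit{Full}_{i+1}$ holds if $\mathit{Full}_i$ holds at some $\mathsf{one}$-successor and at no fewer than $N_i$ $\mathsf{many}$-successors. The condition $\mathit{Over}_{i+1}$ holds if

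1. $x$ has at least two $\mathsf{one}$-successors; or
2. $\mathit{Over}_i$ holds at some $\mathsf{one}$- or $\mathsf{many}$-successor; or
3. $\mathit{Full}_i$ holds at some $\mathsf{one}$-successor and $x$ has more than $N_i$ $\mathsf{many}$-successors.

By induction, all these conditions are monotonic. We evaluate them with terms that contain no large constants. Let $\nu_0=2$, $f_0=1$, $o_0=0$, and

$$\begin{aligned}
\nu_{i+1}&=\Sigma_{\mathsf{many}}\nu_i,\\
f_{i+1}&=\mathbb 1\big[\Sigma_{\mathsf{one}}f_i\ge1\ \wedge\ \Sigma_{\mathsf{many}}f_i\ge\Sigma_{\mathsf{one}}\nu_i\big],\\
o_{i+1}&=\mathbb 1\big[\Sigma_{\mathsf{one}}1\ge2\ \vee\ \Sigma_{\mathsf{one}}o_i+\Sigma_{\mathsf{many}}o_i\ge1\ \vee\ (\Sigma_{\mathsf{one}}f_i\ge1\wedge\Sigma_{\mathsf{many}}1>\Sigma_{\mathsf{one}}\nu_i)\big].
\end{aligned}$$

**Lemma 7.** *At every vertex of every graph, $o_i=\mathit{Over}_i$. If $\mathit{Over}_i$ fails, then $f_i=\mathit{Full}_i$. If, in addition, $\mathit{Full}_i$ holds, then $\nu_i=N_i$.*

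*Proof.* The claim is immediate for $i=0$. Assume it for $i$. If case 1 or case 2 applies, then $o_{i+1}=\mathit{Over}_{i+1}=1$ and we are done. Otherwise, $f_i=\mathit{Full}_i$ at all $\mathsf{one}$- and $\mathsf{many}$-successors.

If no $\mathsf{one}$-successor satisfies $\mathit{Full}_i$, then $o_{i+1}$, $f_{i+1}$, $\mathit{Over}_{i+1}$ and $\mathit{Full}_{i+1}$ are all false. If one does, it is the only $\mathsf{one}$-successor, so $\Sigma_{\mathsf{one}}\nu_i=N_i$. The terms $o_{i+1}$ and $f_{i+1}$ then coincide with the definitions.

Finally, suppose that $\mathit{Full}_{i+1}$ holds and $\mathit{Over}_{i+1}$ fails. Then there are exactly $N_i$ $\mathsf{many}$-successors, each with $\nu_i=N_i$, so $\nu_{i+1}=N_i^2=N_{i+1}$. ∎

**Theorem 8.** *Over a fixed signature, for each $n\ge1$ there is a monotonic query computed by a ReLU sum-GNN with $O(n)$ layers, constant width, and integer parameters of constant magnitude, with the following property. Every sum-GNN that computes the query in a certified channel has more than $2^{2^n}$ channels. Moreover, on a fixed balanced set of examples, accuracy $\frac12+\varepsilon$ with $\varepsilon>0$ requires more than $2\varepsilon\cdot2^{2^n}$ channels.*

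*Proof.* Let $N=N_n$. Let $\mathit{Excess}$ hold at $x$ if $x$ has at least four children, or if $\mathit{Over}_n$ holds at $x$ or at a child. Let $\mathit{Ready}$ hold if $\mathit{Full}_n$ holds at $x$ and at three or more children. The query

$$\mathit{Excess}\vee(\mathit{Ready}\wedge q_{2,N})$$

is monotonic. To compute it, replace $\mathit{Over}_n$ by $o_n$, replace $\mathit{Full}_n$ by $f_n$, and replace the constant $N$ by $\nu_n$ in the term of Lemma 5.

By Lemma 7, $\mathit{Excess}$ is always evaluated correctly. When it fails, $\mathit{Ready}$ is evaluated correctly too. If $\mathit{Ready}$ then holds, $x$ has exactly three children, and $\nu_n=N$ at $x$ and at each child. So $q_{2,N}$ is evaluated correctly as well. The terms with index $i+1$ use only constants and those with index $i$, which gives the stated depth and width.

Let $Y_0$ be a single vertex. Let the root of $Y_{i+1}$ have one copy of $Y_i$ as its $\mathsf{one}$-successor and $N_i$ further copies as its $\mathsf{many}$-successors. Then $Y_i$ satisfies $\mathit{Full}_i$ and not $\mathit{Over}_i$.

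Take the trees $P_z,Q_z$ for $k=2$ and $m=N+1$. At the root and at each of its three children, glue in a copy of $Y_n$ by its root. Now $\mathit{Excess}$ fails and $\mathit{Ready}$ holds, so the query accepts each $P_z$ and rejects each $Q_z$.

The roots of $P_z$ and $Q_z$ still differ only in their children, and gluing preserves all the comparisons between children in the proof of Theorem 6. That proof therefore bounds the accuracy by $\frac12+\frac{w}{2(N+1)}$. ∎

We conclude this section by showing that the bound can be raised by at most one exponential. A full proof is given in Appendix A.

**Theorem 9.** *Suppose that a ReLU sum-GNN with rational parameters and an $s$-bit description computes a monotonic query. Then so does a certified channel of a ReLU sum-GNN with at most $2^{2^{2^{\mathrm{poly}(s)}}}$ channels.*

## 5 Link Prediction

A simple gap already arises in the setting of the experiments of Morris et al. (2024), which use two ReLU layers and the pair encoding of Tena Cucala et al. (2022). This encoding has a vertex $v_a$ for each constant, and vertices $v_{a,b},v_{b,a}$ for each pair occurring in a fact. A fact $R(a,b)$ becomes a label $R$ on $v_{a,b}$. Undirected edges of colours $c_1,c_2,c_3$ join $v_{a,b}$ to $v_a,v_b,v_{b,a}$, respectively, and one of colour $c_4$ joins $v_a$ to $v_b$. One of their benchmark patterns is the *cup* rule

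$$R(x,y)\wedge S(y,z)\wedge T(w,x)\to P(x,y).$$

**Proposition 10.** *Let $R,S,T$ be distinct. Under the pair encoding, the cup rule is computed exactly by an output channel of a two-layer ReLU sum-GNN, but not by a certified one.*

*Proof.* The channel $\big[R-\Sigma_{c_1}[1-\Sigma_{c_2}T]_+-\Sigma_{c_2}[1-\Sigma_{c_1}S]_+\big]_+$ with threshold 1 computes the rule.

Let $D_{i,j}$ consist of $R(a,b)$, $i$ facts $T(\cdot,a)$ and $j$ facts $S(b,\cdot)$, each with a fresh constant. The first-layer features of $v_{a,b}$ and $v_{b,a}$ do not depend on $i$ or $j$. Those of $v_a$ are convex functions of $i$ alone, and those of $v_b$ depend on $j$ alone.

A certified output aggregates with non-negative weights, so its argument at $v_{a,b}$ is $f(i)+f'(j)$ with $f$ convex. Accepting on $D_{1,1}$ and rejecting on $D_{0,1}$ forces $f(1)>f(0)$. Hence $f(i)\to\infty$, and $P(a,b)$ is wrongly predicted on $D_{i,0}$ for large $i$. ∎

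## 6 Conclusion

In this paper, we showed that stable and increasing channels express all monotonic queries of sum-GNNs, but can be far less efficient than unrestricted channels. They need exactly $3d+2$ layers in the worst case, and between doubly and triply exponentially many channels. For a given architecture, a trade-off between accuracy and certification can therefore be unavoidable even when the data follows a Datalog program that the architecture can represent.

Our work has the following limitations. The bounds are worst-case, and we do not claim that they account for the losses measured on benchmarks. The examples in Theorem 8 are themselves doubly exponentially large, although Theorem 6 gives an exponential gap on small examples. Except for Proposition 10, the results concern aggregation in one direction, as in (1).

For future work, it remains to close the gap between Theorems 8 and 9. It would also be useful to find checkable guarantees of monotonicity that cover the network of Lemma 5. By Theorem 6, these must allow non-monotonic channels to be aggregated.

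## References

Benedikt, M.; Lu, C.-H.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151. Conference version, with B. Motik, in *ICALP*.

Dushnik, B., and Miller, E. W. 1941. Partially ordered sets. *American Journal of Mathematics* 63:600–610.

Eisenbrand, F.; Hunkenschröder, C.; and Klein, K.-M. 2018. Faster algorithms for integer programs with block structure. In *ICALP*.

Haase, C., and Zetzsche, G. 2019. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. In *LICS*.

Mikulincer, D., and Reichman, D. 2022. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.

Morris, M.; Tena Cucala, D. J.; Cuenca Grau, B.; and Horrocks, I. 2024. Relational graph convolutional networks do not learn sound rules. arXiv:2408.10261.

Sarangi, S.; Sverdlov, Y.; Dym, N.; and De, A. 2025. Monotone and separable set functions: characterizations and neural models. arXiv:2510.23634.

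Schlichtkrull, M.; Kipf, T. N.; Bloem, P.; van den Berg, R.; Titov, I.; and Welling, M. 2018. Modeling relational data with graph convolutional networks. In *ESWC*.

Tardos, É. 1988. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8:141–142.

Tena Cucala, D.; Cuenca Grau, B.; Kostylev, E. V.; and Motik, B. 2022. Explainable GNN-based models over knowledge graphs. In *ICLR*.

Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E. V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*.

Wałęga, P. A., and Cuenca Grau, B. 2026a. Preservation theorems for unravelling-invariant classes: a uniform approach for modal logics and graph neural networks. arXiv:2602.01856.

Wałęga, P. A., and Cuenca Grau, B. 2026b. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882.

## A Full Proof of Theorem 9

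We bound the number of subtrees that the query can tell apart, and then apply Hall's theorem. The use of semilinear sets follows Haase and Zetzsche (2019) and, for GNN features, Benedikt, Lu, and Tan (2024).

Let the network have $L$ layers. Rescale the layers so that all parameters are integers, and hence all features are natural numbers. Call a number *small* if it is at most $2^{2^{\mathrm{poly}(s)}}$.

**Semilinear Sets.** A *$\beta$-piece* is a set $\{b+M\lambda:\lambda\in\mathbb N^k\}\subseteq\mathbb N^r$, where the base $b$ and the matrix $M$ have entries in $\{0,\dots,\beta\}$. After deleting repeated columns, $k\le(\beta+1)^r$. A *$\beta$-set* is a finite union of $\beta$-pieces. All sets below have $r\le\mathrm{poly}(s)$.

Unions, products and projections do not increase $\beta$. Each of the following operations increases it to at most $(2\beta)^{\mathrm{poly}(s)}$.

1. *Imposing $\mathrm{poly}(s)$ linear equations with $\mathrm{poly}(s)$-bit coefficients.* For $p$ homogeneous integer equations with coefficients bounded in absolute value by $\Delta$, every minimal non-zero solution over $\mathbb N$ has $\ell_1$-norm at most $(2p\Delta+1)^p$ (Eisenbrand, Hunkenschröder, and Klein 2018). Apply this to the homogenised equations on $\lambda$. The solutions form finitely many sets $\{\lambda_0+H\mu\}$, where $\mu$ ranges over vectors of natural numbers, and $\lambda_0$ and the columns of $H$ are non-negative and obey this bound.
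2. *Taking all finite sums.* For each collection of at most $(\beta+1)^r$ pieces, form a new piece. Its base is the sum of their bases. Its columns are their columns together with the bases of all original pieces. Each element of the new piece is a finite sum. Conversely, any finite sum is covered by choosing, for each distinct column that it uses, the piece of one summand using that column.

Thus $\beta$ remains small under polynomially many successive operations. A ReLU layer can be imposed by operation 1 and a union: write each argument as $f^+-f^-$ over $\mathbb N$, and choose which of the two is zero.

**Profiles.** The *$\ell$-profile* of a tree of height at most $\ell$ consists of its root labels and, for each colour, the sum of $(\mathbf u_0,\dots,\mathbf u_{\ell-1})$ over the root's successors $u$ of that colour. It determines the root's features up to layer $\ell$. By induction on $\ell$, the $\ell$-profiles form a $\beta$-set with $\beta$ small.

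The same induction equips each piece with trees $T(\lambda)$ of profile $b+M\lambda$ such that

$$\lambda\le\lambda'\quad\text{implies}\quad T(\lambda)\le T(\lambda').\tag{8}$$

Indeed, operation 1 preserves (8) because $H$ is non-negative. In operation 2, we realise a sum by one tree $T_j(\lambda_j)$ for each chosen piece $j$, and by a copy of $T_i(0)$ for each use of the base of piece $i$ as a column. Products place these forests under a common root, one for each colour. Projections leave the trees unchanged.

**Contexts.** An *$\ell$-context* $C$ is a tree of height at most $L$ with a marked unlabelled vertex at depth $L-\ell$, which may have successors. For $T$ of height at most $\ell$, let $C[T]$ result from identifying the root of $T$ with the marked vertex. Whether $C[T]$ is accepted depends only on $C$ and the $\ell$-profile of $T$.

Write $T\sqsubseteq T'$ if acceptance of $C[T]$ implies acceptance of $C[T']$ for every $\ell$-context $C$. Call the equivalence classes of this preorder *$\ell$-classes*. Since the query is monotonic, $T\le T'$ implies $T\sqsubseteq T'$.

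There are finitely many $\ell$-classes. Indeed, let $T_1,\dots,T_m$ be as in the proof of Theorem 2. For fixed $C$, acceptance of $C[T]$ depends only on which trees $S$ with at most $\max_i|T_i|$ vertices satisfy $S\le T$.

**Counting Classes.** Fix a piece of $\ell$-profiles and a column $j$, and let $e_j$ be the $j$-th unit vector. Let $B_j$ be the set of values $\lambda_j$ over all $\lambda$ for which some context rejects $T(\lambda)$ and accepts $T(\lambda+e_j)$.

First, $B_j$ is a $\beta'$-set with $\beta'$ small. A context is described by the labels along the path to its marked vertex and by the feature sums of the successors off that path. These sums range over the sets already constructed. We take their product with the set of triples $(b+M\lambda,\,b+M\lambda+Me_j,\,\lambda_j)$. We then impose the two computations along the path and their outcomes, and project onto $\lambda_j$.

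Second, $B_j$ is finite. By (8), the finitely many sets $\{\lambda:S\sqsubseteq T(\lambda)\}$, one for each class representative $S$, are upward closed. By Dickson's lemma, they have finitely many minimal elements altogether. Once $\lambda_j$ exceeds all coordinates of these elements, increasing it does not change the class.

A finite $\beta'$-set in $\mathbb N$ has no element above $\beta'$. So each coordinate of $\lambda$ can be lowered to at most $\beta'+1$ without changing the class. Every class thus contains a tree whose profile has small entries. Hence, for all $\ell$, the number of $\ell$-classes is at most some small $K\ge s$.

**The Certified Network.** By induction on $\ell$, we compute, for each $\ell$-class representative $S$, whether the depth-$\ell$ unravelling $T$ satisfies $S\sqsubseteq T$. For $\ell=0$, this is a positive condition on the labels.

Let $\ell>0$ and $S\sqsubseteq T$. Keep a minimal set of the root's successors for which this remains true, and add them to the root one at a time. Each addition strictly raises the class: otherwise it could be omitted, as the later successors can be treated as part of the context. So at most $K$ successors are kept.

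Call a *pattern* a set of labels together with a list of at most $K$ coloured $(\ell-1)$-class representatives. Replacing a successor by a $\sqsubseteq$-larger one cannot lower the class of its parent. Hence $S\sqsubseteq T$ holds exactly when there is a pattern such that

- the tree formed by the pattern is $\sqsupseteq S$;
- the root of $T$ carries the labels of the pattern; and
- the listed trees can be assigned to distinct successors of the root of $T$ that have the same colours and are $\sqsupseteq$ them.

There are $2^{O(K\log K)}$ patterns. By Hall's theorem, the last requirement is a conjunction of at most $2^K$ counting statements about disjunctions of conditions for $\ell-1$. Finally, the query is the disjunction of the conditions for the accepted $L$-classes. Using (7), we obtain a certified ReLU network with $2^{O(K\log K)}$ channels, as required. ∎
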